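# Exact Sampling of Distinct Objects over Sliding Windows in Fixed Space

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-skyband of a hashed stream gives, for a sliding window of any length, a uniform sample of $k$ distinct objects and the $k$th smallest hash value, from which the number of distinct objects is estimated. It is small on average, but it can grow to hold every object. In this paper, we ask whether its answers can be reproduced exactly within a memory budget fixed in advance. We show that they can, assuming fully random hash functions and a stream that is independent of them. For any $M\ge 5k$, we present a mergeable one-scan sketch that never holds more than $O(k\log(M/k))$ elements and never reports failure. For each individual window with at most $M$ distinct objects, its answer has precisely the distribution of the skyband's answer. The space is optimal up to a constant factor, and $M-k$ bits are necessary if no random oracle is available.

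## 1 Introduction

Monitoring applications often observe the same vehicle, user or client many times, and ask about the distinct objects seen since some recent time. A *bottom-$k$ answer* serves many such queries. It consists of the $k$ objects of the window with the smallest hash values, together with the $k$th smallest value. The objects form a uniform sample, which supports range counting and finding heavy hitters. The value estimates the number of distinct objects [2].

Zhang, Zhang, Cheema and Lin [20] maintain these answers for all windows at once by keeping the $k$-skyband of the points (hash value, time-stamp). Their stated goal is to minimize the maximum memory used during the computation. However, their bound of $O(k\log(n/k))$ elements for $n$ objects holds in expectation, and they describe the skyband's space as "opportunistic". Their other sketch, an array of time-stamps indexed by hash level, has a fixed size but gives no exact sample. It is natural to ask whether one sketch can have the fixed size of the array and the exact distribution of the skyband.

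The obvious modifications do not achieve this. A skyband with a cap on its size sometimes lacks the answer. Any finite number of independent copies can all lack it, and substituting a recent object introduces a bias. The cost of the bias is not the only obstacle: we show that if the sample depends only on the *set* of objects in the window, then on some stream all objects must be stored. A small sketch therefore has to look at the order of recency and still give old and new objects the same chance.

Braverman, Ostrovsky and Zaniolo [4] obtain exact samples in worst-case space $O(k\log n)$ for time-based windows. They sample *occurrences* in a stream that arrives in time order, and they rely on knowing exactly how many occurrences lie in each block of the stream. For distinct objects, such counts cannot be kept in small space. To our knowledge, every earlier small sketch for distinct sampling over sliding windows can fail, is biased, or has only a probabilistic space bound.

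Our contributions are as follows. The first two assume fully random hash functions and a stream fixed in advance.

1. For $M\ge5k$, we give a sketch that holds at most $40k\log_2(M/k)+112k$ elements at all times. For each window with at most $M$ distinct objects, it returns an answer with exactly the bottom-$k$ distribution. The stream length and the object domain are unrestricted.
2. The sketch is insensitive to duplicates and to arrival order, and it can be merged. With unit-cost real arithmetic, an update takes $O(\log k)$ worst-case time and a query takes $O(k\log(M/k))$ expected time. It also gives exact samples in the expiration model [3], with a worst-case space bound in place of an expected one.
3. We show that the space is optimal up to a constant factor, and that neither the use of recency nor the random oracle can be avoided.

The main idea is to combine two defective samplers. One is uniform but may decline to answer. The other always answers but favours recent objects. We make the first decline *more* often, in a pattern that exactly cancels the bias of the second.

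Section 2 states the problem and reviews related work. Section 3 presents the sketch and the two samplers, and Section 4 combines them. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Background Information

### 2.1 Problem Statement

A stream consists of elements $(x,t)$, where $x$ is an object ID and $t$ is a time-stamp. Elements may arrive in any order. Let $\tau(x)$ be the largest time-stamp of $x$ so far. We call $x$ *newer* than $x'$ if $\tau(x)>\tau(x')$, breaking ties by ID. The *window* at $t$ is the set $D=\{x:\tau(x)\ge t\}$. We write $n=|D|$ and $N=n-k$.

A *random oracle* provides hash functions whose values are independent and uniform on $(0,1)$. These values can be looked up and are not stored. The stream and the queried window do not depend on them. We ignore events of probability zero, and say that $x$ is *below* $u$ if its hash value is less than $u$.

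For $n\ge k$, let $T_D$ be the distribution of the bottom-$k$ answer. At a $k$-subset $Q\subseteq D$ and a value $v\in(0,1)$, it has density

$$k\,v^{k-1}(1-v)^{N}.\tag{1}$$

So the subset is uniform, and the value is an independent $\mathrm{Beta}(k,N+1)$ variable.

**Problem Description.** An *exact $(k,M)$-sampler* is a one-scan algorithm that, given any $t$, returns $D$ if $n<k$, and returns an answer with distribution $T_D$ if $k\le n\le M$. It may not report failure. We minimize its *worst-case* space, taken over all streams, all times and all random outcomes.

The requirement concerns each window separately. Section 5 explains why the skyband's joint distribution over all windows cannot be required.

### 2.2 Related Work

#### 2.2.1 Skybands

The distinct $k$-skyband [20] keeps an object unless $k$ newer objects have smaller hash values. Under a fully random hash function it is an exact sampler of expected size $k(1+H_n-H_k)$ for $n\ge k$ objects, where $H_n$ is the harmonic number. The same structure appears in [1, 3, 7, 8, 9, 19], and a related Pareto frontier in the failure-free samplers of Pettie and Wang [17]. Its size is bounded in expectation or with high probability.

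#### 2.2.2 Level Sketches

The randomized waves of Gibbons and Tirthapura [12] keep a fixed number of recent objects at each hash level. The arrays of [20] keep one time-stamp per level. Our storage layout is of this kind. Choosing a level by its population goes back to adaptive sampling [10], and random offsets of the levels are used in [16].

#### 2.2.3 Exact Sampling

The closest result is that of [4], discussed above. It needs no random oracle, but handles neither duplicates nor out-of-order arrivals. Gemulla and Lehner [11] sample occurrences in fixed space by letting the sample size be random. Chen and Zhang [6] sample distinct objects over windows with high probability. Jayaram, Woodruff and Zhou [13] give a distinct sampler for windows without an oracle. It uses $\tilde O(\sqrt m)$ space for a domain of size $m$, and it is exactly uniform conditioned on not failing.

We use two further known ideas. Finishing a rejection step with one draw from a second distribution resembles the acceptance-complement method [14]. Extrapolating polynomials slightly outside an interval is familiar from approximate inclusion-exclusion [15].

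## 3 Fixed-Size Sketches

Fix integers $k\ge1$ and $M\ge5k$, and put

$$r=\Big(\frac{k}{4M}\Big)^2,\qquad w=r^2,\qquad \alpha=2^{-k-1}.$$

### 3.1 The Framework

A *cell* of capacity $c$ is responsible for a fixed set of IDs. It holds $(x,\tau(x))$ for the $c$ newest observed objects in that set, or for all of them if there are fewer.

To merge two cells, take their union, keep the larger time-stamp of each object, and retain the $c$ newest. This is correct because an object among the $c$ newest of the combined stream is also among the $c$ newest of the part that supplies its largest time-stamp. An insertion is a merge with one element.

An *array* is defined by a hash function $h$ and an independent offset $\theta$, uniform on $[0,1)$. Its *grid* is $\Gamma=\{2^{\theta+j}:j\in\mathbb Z\}$. For every measurable $g\ge0$, a change of variables gives

$$E\sum_{u\in\Gamma}g(u)=\int_0^\infty g(u)\,\frac{du}{u\ln2}.\tag{2}$$

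The points of $\Gamma\cup\{w\}$ cut $(0,1)$ into intervals, called *buckets*. The array has one cell for the objects hashed into each bucket above $w$, and one *bottom cell* for all objects below $w$. Each of these cells has capacity $5k$.

The sketch consists of two independent arrays and one further cell, the *probe*.

**Algorithm 1** Sketch Maintenance

```
Input:  k, M, a stream of elements (x,t).
Output: two arrays and a probe.
1: take independent (h1,θ1), (h2,θ2), h3 and y from the oracle,
   with y uniform on [r,1];
2: for each new (x,t) do
3:    insert (x,t) into the cell of array 1 selected by h1(x);
4:    insert (x,t) into the cell of array 2 selected by h2(x);
5:    if h3(x) < y then insert (x,t) into the probe (capacity k+1).
```

**Theorem 1** *The sketch never holds more than $40k\log_2(M/k)+112k$ elements. For a fixed oracle, it depends only on the set of elements received, and sketches of different streams can be merged cell by cell.*

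**Proof** An array has at most $\log_2(1/w)+3=4\log_2(M/k)+11$ cells, and the probe holds at most $2k$ elements. The other claims follow from the merge rule. ∎

Objects in a window are newer than those outside it. A cell therefore reveals all the window's objects for which it is responsible, or else the $c$ newest of them. In particular, an array holds fewer than $5k$ members of $D$ exactly when $n<5k$, and it then holds all of $D$. Such windows are answered directly.

Until Section 4.3 we assume $n\ge5k$. For an array $(h,\theta)$, define the event

$$G=\{\text{fewer than }5k\text{ objects of }D\text{ are below }w\},$$

with complement $\bar G$. The bottom cell shows whether $G$ holds. On $G$, the array reveals, for *every* bucket, all its members in $D$ or the $5k$ newest of them. In either case it reveals the set $X_0$ of the $k$ newest objects of $D$.

### 3.2 A Sampler That May Decline

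Let $U$ be the least grid point with at least $k$ objects of $D$ below it. Let $Y$ be the set of objects of $D$ below $U$, and let $I=|Y|$. The *candidate* $(X,V)$ is defined as follows.

- $X$ consists of the $k$ objects of $Y$ with the smallest hash values.
- If $I=k$, then $V=U$. Otherwise, $V$ is $U$ times the $k$th smallest of $I-1$ fresh uniform variables on $(0,1)$.

On $G$, the array shows whether $I<5k$, and if so it determines $U$ and $Y$.

For a bounded random variable $f$, let $\mu[f]$ be the signed measure

$$\mu[f](A)=E\big[f\cdot\mathbf 1\{(X,V)\in A\}\big].$$

When $0\le f\le1$, this is the distribution of the output obtained by accepting the candidate with probability $f$, with the missing mass corresponding to declining. Put

$$\gamma_i=P\big(\mathrm{Bin}(i,\tfrac12)<k\big),\qquad \pi_i=\frac{\gamma_i}{i\ln2},\qquad \eta=\frac1{\pi_k}\Big(1-\sum_{i=k}^{5k-1}\pi_i\Big),$$

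$$f_0=\mathbf 1\{I<5k\}+\eta\,\mathbf 1\{I=k\}.$$

These constants do not depend on $n$. Note that $\gamma_k=1-2^{-k}$.

**Lemma 1** *For every $D$ with $n\ge5k$, we have $\mu[f_0]=T_D$. Moreover, $0\le\eta\le\alpha/2$.*

**Proof** Fix $i$ with $k\le i<5k$. Since $i<n$, the event $I=i$ forces $U<1$. Let $Y_0$ be an $i$-subset of $D$, and let $u<1$ be a grid point. The event $\{U=u,\,Y=Y_0\}$ says that exactly the objects of $Y_0$ are below $u$, and fewer than $k$ of them are below $u/2$. Given $\theta$, its probability is $\gamma_iu^i(1-u)^{n-i}$. By (2), the pair $(Y,U)$ has density

$$\pi_i\cdot i\,u^{i-1}(1-u)^{n-i}$$

at $(Y_0,u)$. This is $\pi_i$ times the density of a true bottom-$i$ answer.

Given $(\theta,U,Y)$, the set $X$ is a uniform $k$-subset of $Y$ by symmetry. Similarly, given a true bottom-$i$ answer with value $u$, the other $i-1$ values are independent and uniform on $(0,u)$, and the $i$ values are assigned to the objects in uniformly random order. So our recipe for $(X,V)$ turns a bottom-$i$ answer into a bottom-$k$ answer. Hence $\mu[\mathbf 1\{I=i\}]=\pi_iT_D$, and the definition of $\eta$ gives $\mu[f_0]=T_D$.

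Next we show that $\sum_{i\ge k}\pi_i=1$. For $k=1$, this is $\sum_{i\ge1}2^{-i}/i=\ln2$. Replacing $k$ by $k+1$ changes $\sum_{i\ge k}\gamma_i/i$ by

$$\sum_{i\ge k}\binom ik\frac{2^{-i}}{i}-\frac1k=\frac1k\Big(\sum_{i\ge k}\binom{i-1}{k-1}2^{-i}-1\Big)=0.$$

Therefore $\eta=(k/\gamma_k)\sum_{i\ge5k}\gamma_i/i\ge0$. Markov's inequality applied to $4^{-\mathrm{Bin}(i,1/2)}$ gives $\gamma_i\le4^{k-1}(5/8)^i$. Since $\gamma_k\ge1/2$ and $4(5/8)^5<2/5$,

$$\eta\le\frac25\cdot4^{k-1}\cdot\frac83\Big(\frac58\Big)^{5k}\le\frac4{15}\Big(\frac25\Big)^k\le\frac{2^{-k}}4=\frac\alpha2.\qquad∎$$

We also need the part of this measure that is lost when the bottom cell is full.

**Lemma 2** *The measure $\bar T=\mu[f_0\mathbf 1_{\bar G}]$ is supported on $v<w$. At each $(Q,v)$ with $v<w$, it has density*

$$k\,v^{k-1}\sum_{i=4k}^{N}\binom Ni(w-v)^i(1-w)^{N-i}.\tag{3}$$

**Proof** Condition on the set $C$ of objects of $D$ below $w$, where $|C|\ge5k$. The values $h(x)/w$ for $x\in C$ are independent and uniform. The grid $\Gamma/w$ is independent of them and has the same distribution as $\Gamma$.

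The grid point $U$ is the same whether computed from $D$ or from $C$. In both computations, $I<5k$ forces $U<w$, and the sets $Y$ then coincide. So Lemma 1, applied to $C$ after rescaling, shows that the conditional version of $\mu[f_0]$ is the conditional distribution of the true bottom-$k$ answer of $C$. This is also the true answer of $D$.

Thus $\bar T$ is the distribution of the true answer restricted to $\bar G$. The answer is $(Q,v)$ and $\bar G$ holds exactly when $Q$ has largest value $v<w$, no other object is below $v$, and at least $4k$ others lie in $(v,w)$. This gives (3). ∎

### 3.3 A Sampler That Is Biased

Define the *bucket order* on $D$ by sorting from low buckets to high ones, and from newer to older within a bucket. For a $k$-subset $Q$, let $z$ be the first object of $D\setminus Q$ in this order. Let $[b_0,b_1)$ be the bucket of $z$, and let $\ell$ be the largest grid point not exceeding $h(z)$. Let $a$ be the number of objects of $Q$ that are newer than $z$, and put

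$$W(Q)=\frac{b_0^{\,k-a}\,b_1^{\,a}}{\ell^{\,k}}.\tag{4}$$

Since $\ell\le b_0<b_1\le2\ell$, we have $1\le W(Q)\le2^k$. If $b_0=\ell$ and $b_1=2\ell$, which holds except next to $w$ and $1$, then $W(Q)=2^a$.

The *fallback sampler* always returns a pair $(X',V')$.

- On $G$, the set $X'$ consists of the first $k$ objects in bucket order. With $\ell$ defined for $Q=X'$, let $V'=\ell\,2^{-j}$, where $j\ge0$ is drawn with probability $\gamma_k2^{-jk}$.
- On $\bar G$, let $X'=X_0$, and let $V'$ be the largest of $k$ fresh uniform variables on $(0,w)$.

This uses only the first $k+1$ objects in bucket order or the set $X_0$, so it can be read from the array. Let $\nu$ be the distribution of $(X',V')$.

**Example 1** *Let $k=1$. Of two objects, the older comes first in bucket order only if it lies in a strictly lower bucket. Ignoring the cut at $w$, this has probability $1/(4\ln2)\approx0.36$. The order thus has a substantial bias.*

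The next lemma is the key observation. The bias arises when several objects share a bucket. Nevertheless, it equals a reweighting of the event $I=k$, on which the sample is separated from all other objects by a grid point.

**Lemma 3** *Let $\beta_i=P(\mathrm{Bin}(k,w)\ge5k-i)$. Then*

$$\nu=\mu\big[W(X)\,\mathbf 1\{I=k\}\,\mathbf 1_G\big]+\bar\nu,$$

*where $\bar\nu$ is supported on $Q=X_0$ and $v<w$, with density*

$$k\,v^{k-1}\sum_{i=4k}^{N}\binom Ni\beta_i\,w^{i-k}(1-w)^{N-i}.\tag{5}$$

**Proof** Fix a $k$-subset $Q$, and condition on $\theta$ and on the hash values of $D\setminus Q$. This fixes $z$, $\ell$, $a$ and $W(Q)$.

The set $Q$ comes first in bucket order exactly when its $a$ members newer than $z$ are below $b_1$ and its other members are below $b_0$. This has probability $W(Q)\ell^k$. So for a grid point $u\le\ell$, the probability that $Q$ comes first and $\ell2^{-j}=u$ is

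$$W(Q)\,\ell^k\cdot\gamma_k(u/\ell)^k=W(Q)\,\gamma_ku^k.$$

On the other hand, the event $\{Y=Q,\,U=u\}$ requires that $u\le\ell$, that all of $Q$ be below $u$, and that not all of $Q$ be below $u/2$. Its probability is $\gamma_ku^k$. Both probabilities vanish for $u>\ell$.

In both events, $Q$ comes first in bucket order. Then $G$ holds if and only if fewer than $4k$ objects of $D\setminus Q$ are below $w$. Indeed, if any of them is below $w$, then so is all of $Q$, because $w$ is a bucket boundary. This condition is already fixed by our conditioning, so the ratio $W(Q)$ is preserved when both events are intersected with $G$. Averaging gives the first term.

Finally, $P(\bar G)=\sum_i\binom Ni w^i(1-w)^{N-i}\beta_i$, where $i$ counts the objects of $D\setminus X_0$ below $w$. Here $\beta_i=0$ for $i<4k$. Multiplying by the density $kv^{k-1}/w^k$ of $V'$ gives (5). ∎

## 4 Exact Sampling Technique

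### 4.1 Outline

We choose an acceptance probability $p$ for the candidate of array 1 so that

$$\mu[p]=T_D-\alpha\nu.\tag{6}$$

The candidate is then declined with probability exactly $\alpha$. When it is declined, we run the fallback on array 2, which restores the missing $\alpha\nu$.

Lemmas 1 and 3 suggest accepting with probability $1+\eta-\alpha W(X)$ when $I=k$. The subtracted term leaves room for $\eta$, so this is a valid probability.

**Example 2** *For $k=1$, we have $\alpha=1/4$ and $\eta\approx0.02$. Suppose that the candidate is alone below $U$, and that the bucket of $z$ is not next to $w$ or $1$. The candidate is accepted with probability about $0.52$ if it is newer than $z$, and about $0.77$ if it is older.*

This accounts for everything except $\bar T$ and $\bar\nu$, which come from the bottom cell. They are tiny, but they depend on the unknown $N$. By Theorem 3(a) below, no fixed budget works for all $N$, so the bound $M$ must be used here. We estimate both terms without bias from the probe.

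### 4.2 The Probe

For a $k$-subset $Q\subseteq D$, let $\chi_Q$ indicate that no $x\in D\setminus Q$ has $h_3(x)<y$. The probe has capacity $k+1$, so $\chi_Q=1$ exactly when it holds no member of $D\setminus Q$. Also,

$$E[\chi_Q\mid y]=(1-y)^N.$$

We use three standard facts about the Legendre polynomials $P_d$ [18]. They satisfy $|P_d|\le1$ on $[-1,1]$. The polynomials $\sqrt{2d+1}\,P_d$ are orthonormal for the uniform probability measure on $[-1,1]$. Finally,

$$P_d(1+2\xi)=\sum_{j=0}^d\binom dj\binom{d+j}j\xi^j.\tag{7}$$

Let $\phi_d(s)=\sqrt{2d+1}\,P_d\big(\frac{1+r-2s}{1-r}\big)$. These polynomials are orthonormal for the distribution of $y$. Write $\phi_d(-s)=\sum_ic_{d,i}s^i$. By (7) with $\xi=(r+s)/(1-r)$,

$$c_{d,i}=\sqrt{2d+1}\sum_{j=i}^d\binom dj\binom{d+j}j\binom ji\frac{r^{j-i}}{(1-r)^j}\ \ge0.\tag{8}$$

For $0\le i<M$, define

$$Z_i(Q)=\chi_Q\sum_{d<M}c_{d,i}\,\phi_d(y).$$

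**Lemma 4** *If $N<M$, then $E[Z_i(Q)]=\binom Ni$. For every $N$ and every random outcome, $\sum_{i<M}|Z_i(Q)|\,r^i\le M^2e^k$.*

**Proof** The polynomial $(1-s)^N$ has degree less than $M$, so

$$(1-s)^N=\sum_{d<M}E\big[(1-y)^N\phi_d(y)\big]\,\phi_d(s).$$

Replacing $s$ by $-s$ and comparing the coefficients of $s^i$ gives the first claim.

For the second, $|\phi_d(y)|\le\sqrt{2d+1}$ and $c_{d,i}\ge0$. The sum is therefore at most

$$\sum_{d<M}\sqrt{2d+1}\,\phi_d(-r)=\sum_{d<M}(2d+1)P_d(1+2\xi),\qquad\xi=\frac{2r}{1-r}\le4r.$$

For $d<M$,

$$\binom dj\binom{d+j}j=\frac1{j!^2}\prod_{q=1}^j(d+q)(d+1-q)\le\frac{M^{2j}}{j!^2}.$$

Hence (7) gives $P_d(1+2\xi)\le e^{2M\sqrt\xi}\le e^{4M\sqrt r}=e^k$. Finally, $\sum_{d<M}(2d+1)=M^2$. ∎

Let $F$ be the event, in array 1, that $I=k$, $U<w$, and no object of $D\setminus X$ is below $w$. This event is contained in $G$, and the array shows whether it holds. Set $\rho=0$ outside $F$. On $F$, set

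$$\rho=\frac1{\pi_k}\sum_{i=4k}^{M-1}\frac{(w-U)^i-\alpha\,\mathbf 1\{X=X_0\}\,\beta_i\,w^{i-k}}{(1-w)^i}\;Z_i(X).\tag{9}$$

**Lemma 5** *We always have $|\rho|\le4\alpha/M^2<\alpha/2$. If $5k\le n\le M$, then $\mu[\rho]=\bar T-\alpha\bar\nu$.*

**Proof** Each numerator in (9) is a difference of two numbers in $[0,w^{i-k}]$. Since $w=r^2$ and $i\ge4k$,

$$\frac{w^{i-k}}{(1-w)^i}\le r^{-2k}(2r)^i\,r^i\le16^kr^{2k}\,r^i.$$

Using Lemma 4 and $1/\pi_k\le2k$, we obtain

$$|\rho|\le2k\,(16e)^kr^{2k}M^2=2k\Big(\frac e{16}\Big)^k\Big(\frac kM\Big)^{4k}M^2\le\frac{2\cdot2^{-k}}{M^2}\cdot\frac{k^5}{625^{\,k-1}}\le\frac{4\alpha}{M^2}.$$

The last two steps use $k/M\le1/5$ and $k\le2^{k-1}$.

Given $\theta_1$, a $k$-subset $Q$ and a grid point $v<w$, the probability that $F$ holds with $(X,V)=(Q,v)$ is $\gamma_kv^k(1-w)^N$. By (2), the measure $\mu[\mathbf 1_F]$ has density

$$\pi_k\,k\,v^{k-1}(1-w)^N.$$

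The probe is independent of array 1. By Lemma 4, we may therefore replace $Z_i(X)$ by $\binom Ni$ when computing $\mu[\rho]$. The resulting density is (3) minus $\alpha$ times (5). ∎

### 4.3 Query Algorithm

**Algorithm 2** Exact Sampling

```
Input:  a time t and the sketch of Algorithm 1.
Output: an answer for the window D at t.
 1: if array 1 holds fewer than 5k members of D then
 2:    return D if |D| < k, and its bottom-k answer under h1 otherwise;
 3: p := 0;
 4: if G holds in array 1 and I < 5k then
 5:    compute the candidate (X,V) from array 1;
 6:    if I > k then p := 1;
 7:    else p := 1 + η − α·W(X) + ρ;
 8: with probability p return (X,V);
 9: return the fallback answer (X',V') of array 2.
```

In line 7, the object $z$ that defines $W(X)$ is the newest member of the lowest non-empty bucket above $U$. It is stored, so $W(X)$ can be computed from array 1.

**Theorem 2** *Let $M\ge5k$. Algorithms 1 and 2 form an exact $(k,M)$-sampler. For $k\le n\le M$, the returned set also equals the true bottom-$k$ set under $h_1$ with probability at least $1-2^{-k-1}$. For $n>M$, the algorithm still returns $k$ distinct objects of the window.*

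**Proof** Windows with $n<5k$ are answered exactly in line 2, so assume $n\ge5k$.

In line 7, we have $\alpha\le\alpha W(X)\le1/2$, $0\le\eta\le\alpha/2$ and $|\rho|\le\alpha/2$. Hence $0\le p\le1$ for every $n$, and the algorithm always returns $k$ distinct objects of $D$.

In all cases,

$$p=f_0\mathbf 1_G-\alpha W(X)\,\mathbf 1\{I=k\}\,\mathbf 1_G+\rho.$$

For $n\le M$, Lemmas 1, 2, 3 and 5 give

$$\mu[p]=(T_D-\bar T)-\alpha(\nu-\bar\nu)+(\bar T-\alpha\bar\nu)=T_D-\alpha\nu.$$

This is (6). Both $T_D$ and $\nu$ are probability measures, so line 9 is reached with probability exactly $\alpha$. That event depends only on array 1, the probe and the coins used before line 9. It is independent of the fallback answer. The output distribution is therefore

$$(T_D-\alpha\nu)+\alpha\nu=T_D.$$

Line 8 returns with probability $1-\alpha$, and the set it returns is the true bottom-$k$ set under $h_1$. ∎

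### 4.4 Time Complexity

We charge unit cost for oracle calls and real operations, including logarithms and floors. Each cell is kept in two balanced trees, ordered by ID and by recency. An update touches at most three cells and takes $O(\log k)$ worst-case time.

Apart from $\rho$, a query needs a constant number of scans and linear-time selections over the sketch. This takes $O(k\log(M/k))$ time.

To evaluate $\rho$, substitute (8) into (9) and make $j$ the outer index. For each $j$, the remaining sums over $i$ and over $d$ separate. Each can be accumulated term by term, using the three-term recurrence for $P_d$. This takes $O(M^2)$ operations and $O(1)$ additional real registers.

The evaluation is rarely needed. Implement line 8 by comparing $p$ with a uniform variable. By Lemma 5, $\rho$ can affect the comparison only if that variable is within $4\alpha/M^2$ of $1+\eta-\alpha W(X)$. This has probability at most $2/M^2$, so $\rho$ contributes $O(1)$ to the expected query time.

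### 4.5 Remarks

Every distributional guarantee for a single bottom-$k$ answer carries over without an error term. For example, let $3\le k\le n\le M$ and let $v$ be the returned value. Then $(k-1)/v$ is an unbiased estimate of $n$ with variance $n(n-k+1)/(k-2)$. The number of sampled objects in any fixed range is exactly hypergeometric.

In the expiration model [3], each item arrives with an arbitrary expiration time. Treat each item as a separate object, with its expiration time as its time-stamp. The active items then form a window. Whenever between $k$ and $M$ items are active, Theorem 2 returns an exactly uniform sample of $k$ of them without replacement, in worst-case space $O(k\log(M/k))$.

## 5 Space Lower Bounds

We call a sampler *element-storing* if it only returns objects that it currently holds. The counting argument in part (a) below is essentially that of [11]. Part (c) is in the spirit of the lower bound for exact min-wise independence [5].

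**Theorem 3** *Consider an exact $(k,M)$-sampler over a domain of $m\ge M\ge k$ objects, and let $K=k(1+H_M-H_k)$.*

*(a) If it is element-storing, it holds at least $K$ objects in expectation on some stream. However its state is encoded, it needs at least $K\log_2(m/M)$ bits in the worst case, even with a random oracle.*

*(b) Suppose that it is element-storing and that, once its randomness is fixed, its sample depends only on the set $D$. Then on some fixed stream over $M$ objects, its peak size is $M$ with probability one.*

*(c) If it has fresh random coins but no oracle, it needs at least $M-k$ bits in the worst case.*

**Proof of (a).** Present $M$ distinct objects with time-stamps $1,\dots,M$, and query all $M$ windows on copies of the final state. Let $R$ be the union of the returned sets. The $j$th newest object is returned for the window of size $j$ with probability $\min(1,k/j)$. Hence $E|R|\ge K$, which proves the first claim.

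Now choose the sequence of objects uniformly at random, and fix all of the algorithm's randomness. The final state $\sigma$ determines $R=R(\sigma)$, and $R$ is contained in the input. Therefore

$$P(\sigma)\le P\big(R(\sigma)\text{ is contained in the input}\big)\le(M/m)^{|R(\sigma)|}.$$

The entropy of the state is thus at least $E|R|\cdot\log_2(m/M)$. Averaging over the algorithm's randomness proves the second claim.

**Proof of (b).** Fix the randomness, and let $D_M$ be a fixed set of $M$ objects. For $j=M,\dots,1$, choose $x_j$ in the sample of $D_j$, and put $D_{j-1}=D_j\setminus\{x_j\}$. After $x_M,\dots,x_1$ arrive with increasing time-stamps, every $D_j$ is a window. All $M$ objects must then be held. The stream that lists all $M!$ orders one after another contains this order, whatever the randomness is.

**Proof of (c).** Fix a set $Q$ of $k$ objects and a disjoint set of $M-k$ objects. For subsets $A,A'$ of the latter, present $Q\cup A$ and then $A'$. Pad each half to length $M$ by repeating a fixed $x\in Q$, and query the whole stream. The sample contains $x$ with probability

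$$\Pi(A,A')=\frac{k}{k+|A\cup A'|}=k\int_0^1s^{k-1}\,s^{|A\cup A'|}\,ds.$$

For $0<s<1$, the matrix $\big(s^{|A\cup A'|}\big)$ is a Kronecker power of the positive definite matrix $\begin{pmatrix}1&s\\s&s\end{pmatrix}$. So $\Pi$ is positive definite and has rank $2^{M-k}$.

With fresh coins only, $\Pi(A,A')=\sum_\sigma P(\sigma\mid A)\,P(x\text{ is returned}\mid\sigma,A')$, where $\sigma$ is the state after the first half. There must therefore be at least $2^{M-k}$ states. ∎

Since $K\ge k\ln(M/k)$, Theorem 1 is optimal up to a constant factor in the number of stored elements. It is also optimal up to a constant factor in bits, at $\Theta(k\log(M/k)\log m)$, when $m\ge M^2$ and time-stamps have $O(\log m)$ bits.

Part (b) applies to the $k$-skyband. Its worst case is $M$ elements, compared with $O(k\log(M/k))$ for our sketch.

Finally, on a stream of $M$ distinct objects, the skyband's answers together contain all $M$ objects with probability at least $1/M!$. An element-storing sampler that reproduced their *joint* distribution would therefore also need $M$ elements in the worst case.

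## 6 Conclusions

We studied whether the variable size of the distinct $k$-skyband is the price of its exactness. In the random oracle model, and for each individual window with at most $M$ distinct objects, it is not. A mergeable sketch of fixed size $O(k\log(M/k))$ reproduces both the sample and the count estimate exactly in distribution, and this size is optimal up to a constant factor.

Our results are theoretical, and we have not optimized the constant in Theorem 1. It remains open whether the worst-case size can be brought down to $(1+o(1))\,k\ln(M/k)$, which would match the skyband's average size.
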